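# A square-root law for the sample size in covariance selection

Claude

*Autonomous unpublished manuscript*

**Abstract** We study maximum likelihood estimation of a zero-mean normal distribution whose inverse covariance matrix lies in a known subspace of dimension $D$, for example the matrices with a given sparsity pattern. Without any bound on the condition number, we show that the estimate has Kullback–Leibler error $O(D/N)$ with high probability once the number of samples $N$ exceeds a constant multiple of $\sqrt D\log D$. Its error is bounded in probability, uniformly over the model, once $N\ge\lfloor\sqrt{2D}\rfloor$. For a pattern of order $p$ and treewidth $\tau$, these thresholds can be replaced by a constant multiple of $\tau+\log p$ and by $\tau+1$. The square root is necessary even for very sparse patterns. On square grids the estimate exists with four samples, yet every estimator needs order $\sqrt p$ samples to have bounded worst-case error. On a family of planar patterns of degree at most five, maximum likelihood fails below this order even when the condition number is polynomial in $p$.

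**Keywords** Covariance selection, maximum likelihood threshold, self-concordance, chordal sparsity, treewidth

## 1 Introduction

*Covariance selection* [8] estimates the inverse $X_0=\Sigma^{-1}$ of a $p\times p$ covariance matrix by solving

$$\text{minimize}\quad \phi(X)=\mathbf{tr}(CX)-\log\det X \tag{1}$$

over the positive definite matrices in a subspace $L$ of the symmetric matrices $\mathbf S^p$. Here $C=(1/N)\sum_j x_jx_j^T$ is formed from $N$ independent samples of $\mathcal N(0,\Sigma)$. We assume throughout that $X_0\in L$ and that $D=\dim L\ge2$. The main example is the space $\mathbf S^p_E$ of matrices with off-diagonal sparsity pattern $E$, for which $D=p+|E|$. We denote the solution by $\hat X$ and measure the error of an estimate $X$ by

$$\ell(X)=\mathbf{tr}(\Sigma X)-\log\det(\Sigma X)-p, \tag{2}$$

which is twice the divergence $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,X^{-1}))$. For a fixed model and $N\to\infty$, the distribution of $N\ell(\hat X)$ tends to $\chi^2_D$. The benchmark for the error is therefore $D/N$.

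Li, Andersen, and Vandenberghe [14] solve a penalized version of (1) by an inexact proximal Newton method. They impose a prior pattern because a model with fewer parameters should give a good estimate from fewer samples, and they use a chordal extension of the pattern to make the iterations cheap. In this paper we ask how many samples a pattern actually requires.

One line of work on this question concerns the *existence* of $\hat X$ [1, 2, 4, 11, 20]. Existence requires very few samples. Four suffice for every planar pattern [11], and $\tau+1$ suffice if the pattern has treewidth $\tau$ [4]. These results give no error bound.

A second line concerns accuracy. Self-concordance locates the minimizer of $\phi$ near any point where the Newton decrement is less than one [14, theorem 1]. The squared decrement at $X_0$ has mean $2D/N$, so this argument needs $N$ of order $D$; see [15] for the general statistical theory. The same order is needed for estimation in total variation distance [9]. When $N<D$, the error *per variable* $\ell(\hat X)/p$ can still be small. For chordal patterns this follows from the explicit formula for $\hat X$. For other patterns, the analyses with $N<p$ that we know of assume conditioning or incoherence bounds, as in [16], or sign constraints [18]. Results without condition numbers are available for the different problem of recovering the graph; see [12].

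We prove the following statements.

- For every subspace $L$ and every $X_0\in L$, the bound $\ell(\hat X)=O(D/N)$ holds with high probability when $N$ exceeds a constant times $\sqrt D\log D$. For patterns with $O(p)$ edges, this gives error $O(1/N)$ per variable from $O(\sqrt p\log p)$ samples. For patterns of treewidth $\tau$, a constant times $\tau+\log p$ samples also suffices.
- Let $n(E)$ be the smallest $N\ge1$ for which some estimator and some finite $t$ achieve $\ell\le t$ with probability at least $1/2$ for all positive definite $X_0\in\mathbf S^p_E$. Then, with an absolute constant $c>0$,
$$c\,\tau^{1/10}\le n(E)\le\min\{\tau+1,\sqrt{2D}\}. \tag{3}$$
The estimate $\hat X$ achieves the upper bound. For planar patterns $n(E)\ge c\tau$, so $n(E)$ has order $\sqrt p$ for square grids.
- For a family of planar patterns of degree at most five and $N<\sqrt{2p/3}$, the error of $\hat X$ can exceed any prescribed power of $p$ at a condition number that is polynomial in $p$.

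Thus the worst case of $n(E)$ over patterns of bounded degree has order exactly $\sqrt p$ (for any degree bound of at least four). By (3), $n(E)$ is bounded on a family of patterns if and only if the family has chordal extensions with cliques of bounded size. The chordal extension, which is a computational device in [14], therefore also has a statistical meaning.

The lower bounds use known ideas. Colin de Verdière [7] related treewidth to the nullspaces of sparse positive semidefinite matrices. Kelner, Koehler, Meka, and Rohatgi [13] embedded noisy linear equations in grid minors to prove a treewidth dichotomy for the preconditioned lasso. Our lower bound on $n(E)$ concerns estimation of the distribution and applies to all estimators.

Section 2 collects preliminaries and proves the bound $\sqrt{2D}$. Section 3 proves the main error bound. Section 4 treats chordal extensions, and section 5 contains the lower bounds.

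## 2 Sublevel sets of the loss

We write $\langle A,B\rangle=\mathbf{tr}(A^TB)$ and use $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or spectral norm. For a random variable $Y$, we write $\|Y\|_{(q)}=(\mathbf E|Y|^q)^{1/q}$. The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

### 2.1 Normalization

Factor $X_0=F_0F_0^T$, and replace each sample $x$ by $F_0^Tx$ and each matrix $X\in L$ by $F_0^{-1}XF_0^{-T}$. This leaves $D$, $\ell(X)$, and $\phi(X)-\phi(X_0)$ unchanged. In the proofs of sections 2–4 we may therefore assume

$$X_0=\Sigma=I,\qquad I\in L,\qquad C=ZZ^T/N,$$

where $Z$ is $p\times N$ with independent standard normal entries. The original covariance now affects only the position of $L$.

If $U$ has eigenvalues $u_i>-1$, then $\ell(I+U)=\sum_i\omega(u_i)$ with $\omega(u)=u-\log(1+u)$. For $t>0$ define

$$\mathcal U_t=\{U\in L\mid I+U\succ0,\ \ell(I+U)\le t\},\qquad \sigma_t(\Delta)=\max_{U\in\mathcal U_t}\langle-\Delta,U\rangle .$$

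The set $\mathcal U_t$ is compact and convex, and $\sigma_t$ is nonnegative and sublinear. We need three properties.

– *Norm bound.* For symmetric $\Delta$,

$$\sigma_t(\Delta)\le2\sqrt t\,\|\Delta\|_F+4t\|\Delta\|. \tag{4}$$

Indeed, $\omega(u)\ge u^2/4$ on $(-1,1]$ and $\omega(u)\ge u/4$ on $[1,\infty)$. Each $U\in\mathcal U_t$ is therefore the sum of a matrix of Frobenius norm at most $2\sqrt t$ and a positive semidefinite matrix of trace at most $4t$.

– *Bound for factored perturbations.* For every square matrix $T$,

$$\sigma_t(T+T^T+TT^T)\le2t+2\|T\|_F^2. \tag{5}$$

To see this, put $\Delta=T+T^T+TT^T$ and $W=I+\Delta/2$. The eigenvalues of $W$ are $(1+s_i^2)/2$, where $s_i$ are the singular values of $I+T$. The function $\omega((s^2-1)/2)$ vanishes at $s=1$ and has derivative $(s-1)\,s(s+1)/(1+s^2)$. Since $0\le s(s+1)/(1+s^2)\le2$, the function is at most $(s-1)^2$ for $s\ge0$. Mirsky's inequality for singular values gives $\ell(W)\le\sum_i(s_i-1)^2\le\|T\|_F^2$. Now (5) follows from

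$$0\le\ell\big(W^{1/2}(I+U)W^{1/2}\big)=\ell(W)+\ell(I+U)+\tfrac12\langle\Delta,U\rangle .$$

– *Localization.* If $\sigma_t(C-I)\le t/2$, then $\hat X$ exists, and

$$\ell(\hat X)\le t/2,\qquad \ell(X)\le t+2\big(\phi(X)-\phi(X_0)\big)\quad\text{for all } X\in L,\ X\succ0. \tag{6}$$

Write $X=I+U$. If $\ell(X)>t$, then $(t/\ell(X))U\in\mathcal U_t$ by convexity. In all cases, therefore,

$$\phi(X)-\phi(X_0)=\ell(X)+\langle C-I,U\rangle\ge\ell(X)-\tfrac12\max\{t,\ell(X)\}.$$

This proves the second inequality in (6) and shows that $\phi$ has compact sublevel sets. The first inequality follows from $\phi(\hat X)\le\phi(X_0)$.

### 2.2 Gaussian estimates

We use the following standard facts. Here $g$ and $g'$ are independent standard normal vectors in a Euclidean space, and $F$ is a convex function.

– *Comparison.* If $\eta$ is a centered Gaussian vector with covariance at most $a^2I$, then

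$$\mathbf E F(\eta)\le\mathbf E F(ag). \tag{7}$$

This is Jensen's inequality after adding an independent Gaussian vector to $\eta$.

– *Decoupling.* For a vector-valued bilinear map $B$,

$$\mathbf E F\big(B(g,g)-\mathbf E B(g,g)\big)\le\mathbf E F\big(B(g,g')+B(g',g)\big). \tag{8}$$

By Jensen's inequality the left side is at most $\mathbf EF(B(g,g)-B(g',g'))$. Replacing $g,g'$ by $(g\pm g')/\sqrt2$ gives the right side.

– *Concentration* [22, chapters 5–7]. If $f$ is $a$-Lipschitz and $q\ge1$, then

$$\|f(g)-\mathbf Ef(g)\|_{(q)}\lesssim a\sqrt q. \tag{9}$$

A standard normal $r\times N$ matrix has expected norm at most $\sqrt r+\sqrt N$. For symmetric $A$ with $\|A\|_F\le1$ and $0<u\le1$,

$$\mathbf P\big(|\langle A,C-I\rangle|\ge u\big)\le2e^{-cNu^2}. \tag{10}$$

– *Noncommutative Khintchine inequality* [3]. A symmetric matrix $H$ with centered, jointly Gaussian entries satisfies $\mathbf E\,\mathbf{tr}H^{2q}\le(2q)^q\,\mathbf{tr}(\mathbf EH^2)^q$ for integers $q\ge1$. Apply this with $q=\lceil\log D\rceil$ to the symmetric dilation of a centered Gaussian rectangular matrix $R$. If $\|\mathbf ERR^T\|\le k$, $\|\mathbf ER^TR\|\le k$, and $\mathbf E\|R\|_F^2\le kD$, we obtain

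$$\mathbf E\|R\|^2\lesssim k\log D. \tag{11}$$

– *Sums of positive semidefinite matrices* [19]. Independent positive semidefinite $D\times D$ matrices $A_j$ satisfy

$$\mathbf E\Big\|\sum_jA_j\Big\|\lesssim\Big\|\sum_j\mathbf EA_j\Big\|+(\log D)\,\mathbf E\max_j\|A_j\|. \tag{12}$$

### 2.3 Uniformly bounded error

We say that $\hat X$ has *uniformly bounded error* if for every $\beta>0$ there is a finite $t$ such that, for all positive definite $X_0\in L$, the estimate exists and satisfies $\ell(\hat X)\le t$ with probability at least $1-\beta$. The number $t$ may depend on $L$ and $N$.

**Theorem 1** *If $(N+1)(N+2)/2>D$, then $\hat X$ has uniformly bounded error. In particular, this holds for $N\ge\lfloor\sqrt{2D}\rfloor$.*

*Proof* We first show that, for any subspace $L$ of dimension $D$, almost surely no nonzero $M\in L$ satisfies $MZ=0$. Suppose such an $M$ exists with probability $\alpha>0$.

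Let $Z_+$ be a standard normal $p\times(N+1)$ matrix. Fix a unit vector $a\in\mathbf R^{N+1}$, and let the columns of $A$ be an orthonormal basis of $a^\perp$. Then $Z_+A$ and $Z_+a$ are independent and standard normal. With probability $\alpha$ there is a nonzero $M\in L$, chosen as a function of $Z_+A$, with $MZ_+A=0$. Almost surely $(Z_+a)^TM(Z_+a)\ne0$, and then $Z_+^TMZ_+$ is a nonzero multiple of $aa^T$.

By Fubini's theorem there is one matrix $Z_+$ for which $Z_+^TLZ_+$ contains $aa^T$ for a set of unit vectors of positive measure. These matrices span $\mathbf S^{N+1}$, because a nonzero quadratic form vanishes only on a null set. Hence $D\ge(N+1)(N+2)/2$, a contradiction.

For a normalized subspace define

$$\lambda(L,Z)=\min\{\mathbf{tr}(CM)\mid M\in L,\ M\succeq0,\ \mathbf{tr}M=1\}.$$

We have shown that $\lambda(L,Z)>0$ almost surely. We claim that

$$\sup_L\mathbf P\big(\lambda(L,Z)\le\epsilon\big)\to0\quad\text{as }\epsilon\to0, \tag{13}$$

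where $L$ ranges over the $D$-dimensional subspaces containing $I$. Otherwise there are subspaces $L_i$ with $\mathbf P(\lambda(L_i,Z)\le1/i)\ge\beta>0$. By compactness we may assume $L_i\to L_\infty$. Taking limits of minimizers gives $\liminf_i\lambda(L_i,Z)\ge\lambda(L_\infty,Z)$, which is positive almost surely. Dominated convergence gives a contradiction.

Finally, $\phi(X)\le\phi(I)$ implies $\lambda(L,Z)\,\mathbf{tr}X-\log\det X\le\mathbf{tr}\,C$. The distribution of $\mathbf{tr}\,C$ does not depend on $L$. By (13), with probability at least $1-\beta$ this inequality confines $X$ to a fixed compact set of positive definite matrices. □

For $L=\mathbf S^m$ the condition reads $N\ge m$, so the count is exact. For patterns, existence of $\hat X$ at this sample size follows from known bounds [11]. Uniformity requires the argument for arbitrary subspaces, since a limit of normalized patterns need not be a pattern.

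## 3 Error bounds for general subspaces

The compactness argument gives no useful value for $t$. We now show that an additional logarithmic factor in the sample size brings the error down to order $D/N$.

Let $U_1,\dots,U_D$ be an orthonormal basis of the normalized subspace, and define

$$G=\sum_{i=1}^Dg_iU_i,\qquad \Gamma=\mathbf EG^2=\sum_{i=1}^DU_i^2,$$

with $g$ standard normal. We call a pair $r\ge0$, $k\ge1$ *admissible* if at most $r$ eigenvalues of $\Gamma$ exceed $k$. Since $\mathbf{tr}\,\Gamma=D$, the pair $(D/k,k)$ is always admissible. For a pattern with $\Sigma=I$, the matrix $\Gamma$ is diagonal with entries $1+d_i/2$, where $d_i$ are the vertex degrees. Admissibility then says that few vertices have high degree.

Fix an admissible pair. Let $Q$ be the projection on the eigenvectors of $\Gamma$ with eigenvalues above $k$, and put $P=I-Q$ and $V_i=PU_iP$. Then

$$\mathbf{rank}\,Q\le r,\qquad \sum_iV_i^2\preceq P\Gamma P\preceq kI,\qquad \Big\|\sum_iu_iV_i\Big\|_F\le\|u\|. \tag{14}$$

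### 3.1 Width of the sublevel sets

The set $\mathcal U_t$ can have Frobenius radius of order $t$. For large $t$, its dimension and radius alone give only $\mathbf E\sigma_t(G)\lesssim t\sqrt D$. The next theorem improves this by using positive definiteness, through (5).

**Theorem 2** *For every admissible pair and every $t>0$,*

$$\mathbf E\,\sigma_t(G)\lesssim\sqrt{tD}+t\sqrt{r+k\log D}.$$

*Proof* Write $w=\mathbf E\sigma_t(G)$, which is finite. Define

$$T=PG(I-P/2),\qquad\Theta=\mathbf ETT^T.$$

Then $G=QGQ+T+T^T$ and $0\preceq\Theta\preceq P\Gamma P$. Hence $\|\Theta\|\le k$ and $\|\Theta\|_F\le\sqrt{kD}$. The linear map $g\mapsto T$ is a contraction for the Frobenius norm, so

$$\mathbf E\|T\|_F^2\le D,\qquad \mathbf E\langle T,Y\rangle^2\le\|Y\|_F^2\quad\text{for every }Y. \tag{15}$$

For $a>0$ we complete the square:

$$aG=aQGQ+(aT+aT^T+a^2TT^T)-a^2\Theta+a^2(\Theta-TT^T). \tag{16}$$

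We bound the expectation of $\sigma_t$ at each term.

By (7), applied in the symmetric matrices on the range of $Q$, we have $\mathbf E\|QGQ\|\le2\sqrt r$. By (4), the first term contributes at most $a(2\sqrt{tD}+8t\sqrt r)$. By (5), the second contributes at most $2t+2a^2D$. By (4) again, the third contributes at most $a^2(2\sqrt{tkD}+4tk)$.

For the fourth term consider the Gaussian linear operator

$$R:\mathbf R^D\to\mathbf R^{p\times p},\qquad Ru=\Big(\sum_iu_iV_i\Big)T.$$

From (14), (15), and $\|\Theta\|\le k$,

$$\mathbf E\|Ru\|_F^2\le k\|u\|^2,\qquad \mathbf E\|R^TY\|^2=\sum_i\mathbf E\langle T,V_iY\rangle^2\le\sum_i\|V_iY\|_F^2\le k\|Y\|_F^2 .$$

The first inequality also gives $\mathbf E\|R\|_F^2\le kD$. Thus (11) applies, and $\mathbf E\|R\|\lesssim\sqrt{k\log D}$.

Let $T'$ be an independent copy of $T$. By (8),

$$\mathbf E\sigma_t(\Theta-TT^T)\le\mathbf E\sigma_t(-TT'^T-T'T^T).$$

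For $U=\sum_iu_iU_i$, the identities $T=PT$ and $T'=PT'$ give $\langle TT'^T+T'T^T,U\rangle=2\langle Ru,T'\rangle$. Conditionally on $T$, this is a centered Gaussian linear function on $L$ with variance at most $4\|R\|^2\|U\|_F^2$. By (7),

$$\mathbf E\sigma_t(\Theta-TT^T)\le2w\,\mathbf E\|R\|\le cw\sqrt{k\log D}$$

for an absolute constant $c\ge1$. Adding the four bounds and dividing by $a$ gives

$$w\le2\sqrt{tD}+8t\sqrt r+\frac{2t}a+2aD+2a\sqrt{tkD}+4atk+caw\sqrt{k\log D}.$$

Choose $1/a=\sqrt{D/t}+2c\sqrt{k\log D}$. The last term is then at most $w/2$. Also $aD\le\sqrt{tD}$ and $a\sqrt k\le1$, and the result follows. □

### 3.2 Error of the estimate

**Theorem 3** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose $(r,k)$ is admissible,*

$$N\ge c_0(r+k\log^2D),\qquad t\ge c_0D/N.$$

*Then, with probability at least $1-\exp(-c_1N\min\{1,t\})$, the estimate $\hat X$ exists and (6) holds. In particular, the conclusion holds for every $L$, every positive definite $X_0\in L$, and every $t\ge c_0D/N$ if*

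$$N\ge2c_0\sqrt D\log D. \tag{17}$$

*Proof* We compare $C-I$ with $G/\sqrt N$. Define

$$\rho(Z)=\max\{\|PUPZ\|_F\mid U\in L,\ \|U\|_F\le1\}.$$

We first show that, if $c_0$ is large enough,

$$\|\rho(Z)\|_{(q)}\lesssim\sqrt N,\qquad \big\|\,\|QZ\|\,\big\|_{(q)}\lesssim\sqrt N\qquad\text{for }1\le q\le N. \tag{18}$$

Both functions are 1-Lipschitz in $Z$, so by (9) it suffices to bound their means. For the second function, $\mathbf E\|QZ\|\le\sqrt r+\sqrt N$.

For the first, let $z_j$ be the columns of $Z$ and put $R_j=[V_1z_j\ \cdots\ V_Dz_j]$. Then $\rho(Z)^2=\|\sum_jR_j^TR_j\|$. By (14), $\mathbf ER_jR_j^T\preceq kI$ and $\mathbf ER_j^TR_j\preceq I$, so (11) gives $\mathbf E\|R_j\|^2\lesssim k\log D$. The norm $\|R_j\|$ is 1-Lipschitz in $z_j$. Using (9) with $q$ of order $\log N$, we get $\mathbf E\max_j\|R_j\|^2\lesssim k\log D+\log N$. By (12),

$$\mathbf E\rho(Z)^2\lesssim N+k\log^2D+\log D\log N\lesssim N,$$

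where the last step uses $k\log^2D\le N$ and $\log^2N\lesssim N$. This proves (18).

Next, split $N(C-I)=\Delta_1+\Delta_2+\Delta_3$ with

$$\Delta_1=P(ZZ^T-NI)P,\quad\Delta_2=Q(ZZ^T-NI)Q,\quad\Delta_3=PZZ^TQ+QZZ^TP.$$

We apply (7) and (8) with the convex function $\sigma_t^q$.

Decoupling replaces $\langle\Delta_1,U\rangle$ by $2\langle PUPZ,Z'\rangle$, where $Z'$ is an independent copy of $Z$. Given $Z$, this is Gaussian with variance at most $4\rho(Z)^2\|U\|_F^2$. It replaces $\langle\Delta_2,U\rangle$ by $2\langle QUQZ,Z'\rangle$, with conditional variance at most $4\|QZ\|^2\|U\|_F^2$.

The third term needs no decoupling, since $PZ$ and $QZ$ are independent. Given $QZ$, the function $\langle\Delta_3,U\rangle=2\langle PUQZ,PZ\rangle$ is centered Gaussian with variance at most $4\|QZ\|^2\|U\|_F^2$.

By (7), (18), and the triangle inequality,

$$\|\sigma_t(C-I)\|_{(q)}\lesssim N^{-1/2}\|\sigma_t(G)\|_{(q)}.$$

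By (4), $\sigma_t$ has Lipschitz constant at most $2\sqrt t+4t$. Theorem 2 and (9) therefore give

$$\|\sigma_t(C-I)\|_{(q)}\lesssim\sqrt{\frac{tD}N}+t\sqrt{\frac{r+k\log D}N}+(t+\sqrt t)\sqrt{\frac qN}.$$

Take $q=c_1N\min\{1,t\}$. The right side is at most a constant times $t(c_0^{-1/2}+c_1^{1/2})$. Choose $c_1$ small and then $c_0$ large, so that $1\le q\le N$ and the left side is at most $t/(2e)$. Markov's inequality gives $\mathbf P(\sigma_t(C-I)>t/2)\le e^{-q}$, and the localization property applies.

For (17), take $k=\sqrt D/\log D$, which is greater than one, and $r=\sqrt D\log D$. □

With $t=c_0D/N$, the theorem gives $\ell(\hat X)\lesssim D/N$ with a failure probability that is exponentially small in $\min\{N,D\}$.

*Penalized and inexact solutions.* Suppose $X$ minimizes $\phi+\psi$ over $L$ to within $\delta$, where $\psi$ is any penalty that is finite at $X_0$. On the event in theorem 3, (6) gives

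$$\ell(X)\le t+2\delta+2\big(\psi(X_0)-\psi(X)\big).$$

This covers approximate solutions of the restricted $\ell_1$-penalized problem in [14]. It also shows that additional constraints satisfied by $X_0$ preserve the rate.

*Well-conditioned models.* Suppose $L=\mathbf S^p_E$ has maximum degree $d$ and $\Sigma$ has condition number $\kappa$. With $F_0=\Sigma^{-1/2}$, we have $G=\Sigma^{1/2}G'\Sigma^{1/2}$, where $G'$ is Gaussian on $\mathbf S^p_E$ with covariance at most $\lambda_{\min}(\Sigma)^{-2}I$. By (7), $\mathbf E\|Gv\|^2\le\kappa^2(1+d/2)\|v\|^2$. Hence $(0,\kappa^2(1+d/2))$ is admissible, and a constant times $\kappa^2(d+1)\log^2p$ samples suffices. For patterns of bounded degree, a requirement of $\sqrt p$ samples can therefore arise only if the condition number grows at least as a power of $p$.

## 4 Error bounds from a chordal extension

A pattern has treewidth at most $\tau$ if it has a chordal extension whose cliques have at most $\tau+1$ vertices. In a perfect elimination ordering of the extension, every positive definite $X\in\mathbf S^p_E$ has a Cholesky factorization $X=FF^T$ in which column $i$ of $F$ is supported on a fixed clique $K_i$ [21, chapter 9].

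If $E$ is not chordal, the extension may have many more than $D$ parameters. The next theorem shows that these extra parameters do not enter the error bound.

**Theorem 4** *Let $L=\mathbf S^p_E$, where $E$ has treewidth $\tau$.*

– *If $N\ge\tau+1$, then $\hat X$ has uniformly bounded error.*

– *There are absolute constants $c_2,c_3>0$ such that, if $N\ge c_2(\tau+\log p)$ and $t\ge c_2D/N$, then for every positive definite $X_0\in L$, the estimate exists and (6) holds with probability at least $1-2\exp(-c_3N\min\{1,t\})$.*

*Proof* Normalize with the Cholesky factor $F_0$ of $X_0$. Each positive definite element of the normalized subspace has the form

$$X=(I+V)(I+V)^T,\qquad I+V=F_0^{-1}F.$$

The matrix $I+V$ is lower triangular with positive diagonal. Column $i$ of $I+V$ and column $i$ of $V=F_0^{-1}(F-F_0)$ both lie in the fixed subspace $\mathcal E_i=F_0^{-1}\,\mathrm{span}\{e_j\mid j\in K_i\}$, of dimension at most $\tau+1$.

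It follows that $\mathbf{tr}(CX)\ge(\min_i\lambda_i)\,\mathbf{tr}X$, where $\lambda_i$ is the smallest eigenvalue of the compression of $C$ to $\mathcal E_i$. For $N\ge\tau+1$, each $\lambda_i$ is positive almost surely, and its distribution depends only on $N$ and $|K_i|$. The last paragraph of the proof of theorem 1 now gives the first statement.

For the second statement, triangularity gives

$$\ell(X)=\|V\|_F^2+2\sum_i\omega(V_{ii})\ge\|V\|_F^2 .$$

Let $\Xi$ be the orthogonal projection of $C-I$ on $L$, and let $\mu$ be the largest value of $|v^T\Xi v|$ over unit vectors in $\bigcup_i\mathcal E_i$. Since $X-I=V+V^T+VV^T$ lies in $L$,

$$\sigma_t(C-I)=\sigma_t(\Xi)\le2\sqrt t\,\|\Xi\|_F+\mu t.$$

By localization, it suffices to show that $\mu\le1/4$ and $\|\Xi\|_F\le\sqrt t/8$.

For a unit vector $v$, we have $v^T\Xi v=\langle A,C-I\rangle$, where $A$ is the projection of $vv^T$ on $L$ and $\|A\|_F\le1$. Take a $1/4$-net with at most $9^{\tau+1}$ points in the unit sphere of each $\mathcal E_i$. Then $\mu$ is at most twice the maximum over these nets. By (10),

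$$\mathbf P(\mu>1/4)\le2p\,9^{\tau+1}e^{-cN/64}\le e^{-c_3N}$$

for suitable constants.

To bound $\|\Xi\|_F$, let $\rho_0(Z)$ be the maximum of $\|UZ\|_F$ over the unit Frobenius ball of $L$. A $1/2$-net with $5^D$ points and (9) give $\|\rho_0(Z)\|_{(q)}\lesssim\sqrt N+\sqrt D$ for $1\le q\le N$.

Decoupling replaces the coordinates of $\Xi$ by $(2/N)\langle U_iZ,Z'\rangle$. Given $Z$, the norm of this vector has mean at most $(2/N)\|\Gamma^{1/2}Z\|_F$ and Lipschitz constant $(2/N)\rho_0(Z)$ in $Z'$. The function $\|\Gamma^{1/2}Z\|_F$ has mean at most $\sqrt{ND}$ and Lipschitz constant at most $\sqrt D$. Applying (9) twice,

$$\big\|\,\|\Xi\|_F\big\|_{(q)}\lesssim\frac{\sqrt{ND}+\sqrt q\,(\sqrt N+\sqrt D)}N\lesssim\sqrt{\frac{D+q}N}.$$

Markov's inequality with $q=c_3N\min\{1,t\}$ completes the proof, for $c_3$ small and $c_2$ large. □

Theorems 1 and 4 give the upper bound in (3). Theorem 3 is stronger than theorem 4 for sparse patterns of large treewidth. For example, a three-dimensional grid has treewidth of order $p^{2/3}$, and a bounded-degree expander has treewidth of order $p$. In both cases (17) requires only order $\sqrt p\log p$ samples.

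## 5 Lower bounds for sparse patterns

We now return to the original coordinates. We show that a sparse model can contain an unrestricted model of order about $\sqrt p$ as a limit.

### 5.1 Restriction to a nullspace

Call a subspace $L$ *$N$-opaque* if for all $s,\beta>0$ there is a compact set $\mathcal X\subset L$ of positive definite matrices with the following property. For every real statistic $y$ of $N$ samples, possibly randomized, some $X_0\in\mathcal X$ satisfies

$$\mathbf P\big(|y-\log\det X_0|\le s\big)\le\beta.$$

The inequality $\ell(X)\le t$ bounds $|\log\det X-\log\det X_0|$ in terms of $p$ and $t$. So if $L$ is $N$-opaque, every estimator $\tilde X$, whether or not it takes values in $L$, satisfies

$$\inf_{X_0}\mathbf P\big(\ell(\tilde X)\le t\big)=0\quad\text{for every finite }t. \tag{19}$$

The first part of the next lemma is a version of the known impossibility of estimating a log-determinant from too few samples [5]. Its proof reduces to Gram matrices, as in [10].

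**Lemma 1** *The space $\mathbf S^m$ is $N$-opaque for $N<m$. Moreover, suppose $H\in L$ is positive semidefinite and the columns of $B$ are a basis of its nullspace. If $B^TLB$ contains an $N$-opaque subspace $L'$, then $L$ is $N$-opaque.*

*Proof* For the first part take $\Sigma=I-(1-\delta)vv^T$, with $v$ uniform on the unit sphere. Then $\log\det X_0=-\log\delta$. After averaging over $v$, the distribution of the samples is rotation invariant. It is therefore obtained from the distribution of their Gram matrix by a randomization that does not depend on $\delta$.

The Gram matrix is distributed as $W+\delta gg^T$, where $W$ is an $N\times N$ Wishart matrix with $m-1\ge N$ degrees of freedom, independent of the standard normal vector $g$. Since $W$ has a density and translation is continuous in $L^1$, the sample distributions converge in total variation as $\delta\to0$.

Choose at least $2/\beta$ values of $\delta$ whose distributions are within $\beta/2$ of the limit and whose logarithms are more than $2s$ apart. The events $|y+\log\delta|\le s$ are disjoint, so one of them has probability at most $\beta/2$ under the limit. For that $\delta$ and some $v$, its probability is at most $\beta$. The matrices used form a compact set.

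For the second part, choose a linear map $Y:L'\to L$ with $B^TY(A)B=A$. Complete $B$ to an invertible matrix $[B\ \ B_1]$ with $B_1^THB_1=I$, and define

$$X_\epsilon(A)=\epsilon^{-2}H+Y(A),\qquad J_\epsilon=[B\ \ \epsilon B_1].$$

Let $\mathcal X'$ be the compact set for $L'$ with parameters $s+1$ and $\beta/2$. As $\epsilon\to0$,

$$J_\epsilon^TX_\epsilon(A)J_\epsilon\to\begin{bmatrix}A&0\\0&I\end{bmatrix}$$

uniformly on $\mathcal X'$. For small $\epsilon$, the matrices $X_\epsilon(A)$ are therefore positive definite, and $\log\det X_\epsilon(A)+2\log|\det J_\epsilon|$ is within one of $\log\det A$.

Given $N$ samples with inverse covariance $A$, append independent standard normal coordinates and multiply by $J_\epsilon$. For small $\epsilon$, the result is within total variation distance $\beta/2$ of $N$ samples with inverse covariance $X_\epsilon(A)$. A statistic with accuracy $s$ and success probability above $\beta$ throughout $X_\epsilon(\mathcal X')$ would thus give one with accuracy $s+1$ and success probability above $\beta/2$ throughout $\mathcal X'$. This contradicts the choice of $\mathcal X'$. □

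The lemma shows that a pattern is $N$-opaque whenever one of its graph minors is. Represent the vertices of the minor by disjoint connected vertex sets, and let $B$ have their indicator vectors as columns. Let $x^THx$ be the sum of $(x_i-x_j)^2$ over the edges inside these sets, plus the sum of $x_i^2$ over the unused vertices. Then $H\in\mathbf S^p_E$ has the range of $B$ as its nullspace, and $B^T\mathbf S^p_EB$ contains every matrix with the pattern of the minor.

### 5.2 A planar pattern

Arrange $m\ge2$ wires in positions $1,\dots,m$, each starting at its own vertex. In round $j=1,\dots,m$, exchange the wires in positions $i$ and $i+1$ for all $i\equiv j\pmod 2$ with $1\le i<m$. Every pair of wires crosses exactly once.

At each crossing we use the real version of the standard planar crossover for Boolean circuits. If $a$ and $b$ are the current vertices of the two wires, add vertices $s,a',b'$ and the triangles $\{a,b,s\}$, $\{a,s,b'\}$, $\{b,s,a'\}$. The wires continue from $a'$ and $b'$, with $b'$ in the former position of $a$ and $a'$ in that of $b$. The resulting graph $\mathcal G_m$ has $p=m(3m-1)/2$ vertices and maximum degree at most five.

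Each crossing fits in a square cell, with $a,b$ at the lower corners, $b',a'$ at the upper corners, and $s$ at the center. Hence $\mathcal G_m$ is a minor of the $m\times(m+1)$ grid with a center vertex joined to the corners of every cell. In particular it is planar.

That graph is in turn a minor of the square grid of side $4m+1$. To see this, scale by four, contract the $3\times3$ interior of each cell, and divide the points on each cell side between its two corners.

Associate with each crossing the three residuals

$$e_1=x_s-x_a-x_b,\qquad e_2=x_{b'}-x_s+x_a,\qquad e_3=x_{a'}-x_s+x_b,$$

and let $x^THx$ be the sum of all their squares. Each residual is supported on a triangle, so $H$ has the pattern of $\mathcal G_m$. Note that

$$x_{a'}-x_a=e_1+e_3,\qquad x_{b'}-x_b=e_1+e_2. \tag{20}$$

The nullspace of $H$ therefore consists of the vectors $Bw$, $w\in\mathbf R^m$, that equal $w_i$ along wire $i$ and $w_i+w_j$ at the center of the crossing of wires $i$ and $j$.

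**Theorem 5** *If the graph of $E$ has $\mathcal G_m$ or the complete graph on $m$ vertices as a minor, then (19) holds for every estimator based on $N<m$ samples. Consequently $n(E)\gtrsim\tau^{1/10}$ for every pattern of treewidth $\tau$, and $n(E)\gtrsim\tau$ for every planar pattern.*

*Proof* The forms $w_i^2$ and $(w_i+w_j)^2$ span all quadratic forms on $\mathbf R^m$. So $B^TYB$ ranges over $\mathbf S^m$ as $Y$ ranges over the diagonal matrices. By lemma 1, the pattern of $\mathcal G_m$ is $N$-opaque for $N<m$. The first statement follows from the observation on minors.

A graph of treewidth $\tau$ has a square grid minor of side at least $c\tau^{1/10}$ [6], and of side at least $c\tau$ if it is planar [17]. A grid of side $4m+1$ has $\mathcal G_m$ as a minor. Small values of $\tau$ are covered by $n(E)\ge1$. □

This completes the proof of (3). For the square grid with $p$ vertices, which has treewidth $\sqrt p$, we obtain

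$$\lfloor(\sqrt p-1)/4\rfloor\le n(E)\le\sqrt p+1.$$

By theorem 4, a constant multiple of $\sqrt p$ samples already gives error $O(p/N)$. On grids, the transition from unbounded worst-case error to the classical rate thus takes place within a constant factor in $N$.

### 5.3 Polynomial condition numbers

Theorem 5 allows arbitrarily large condition numbers. For the maximum likelihood estimate, polynomial ones are enough.

**Theorem 6** *Let $E$ be the pattern of $\mathcal G_m$, let $4\le N<m$, and let $\kappa\ge10^5p^8$. There is a positive definite $X_0\in\mathbf S^p_E$ with condition number at most $\kappa$ such that $\hat X$ exists almost surely and*

$$\mathbf P\Big(\ell(\hat X)\ge\frac{\sqrt\kappa}{210\,p^4}\Big)\ge1-e^{-Np/7}.$$

*Proof* Existence follows from planarity [11]. Put $\epsilon=\sqrt{10/\kappa}$ and $X_0=I+\epsilon^{-2}H$. Each residual contains three variables and each variable occurs in at most three residuals. So $\|H\|\le9$, and the condition number is at most $\kappa$.

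For $x\in\mathbf R^p$, let $Bw(x)$ be its orthogonal projection on the nullspace of $H$. If $w^0$ lists the entries of $x$ at the initial vertices, then by (20) each entry of $x-Bw^0$ is a combination of at most $p$ residuals, with coefficients between zero and two. Hence

$$\|x-Bw(x)\|\le\|x-Bw^0\|\le2p\,(x^THx)^{1/2}.$$

Since $N<m$, there is a unit vector $v$ orthogonal to $w(x_1),\dots,w(x_N)$. Let $Y$ be the diagonal matrix with entry $v_iv_j$ at the center of the crossing of wires $i,j$, entry $v_i^2-v_i\sum_{j\ne i}v_j$ at the initial vertex of wire $i$, and zeros elsewhere. Then $B^TYB=vv^T$ and $\|Y\|\le p$. For every $x$,

$$\big|x^TYx-(v^Tw(x))^2\big|\le2p\,\|x\|\,\|x-Bw(x)\|\le2p^2\epsilon\,x^TX_0x .$$

The matrix $M=Y+2p^2\epsilon X_0\in\mathbf S^p_E$ therefore satisfies

$$(v^Tw(x))^2\le x^TMx\le(v^Tw(x))^2+4p^2\epsilon\,x^TX_0x. \tag{21}$$

In particular $M\succeq0$.

The variable $N\,\mathbf{tr}(CX_0)$ is $\chi^2_{Np}$, so $\mathbf{tr}(CX_0)\le2p$ with probability at least $1-e^{-Np/7}$. On this event (21) gives $\mathbf{tr}(CM)\le8p^3\epsilon$. On the other hand, if $x\sim\mathcal N(0,\Sigma)$, then $w(x)$ has covariance $(B^TB)^{-1}$. Since $\|B\|_F^2\le2p$, (21) gives $\mathbf{tr}(\Sigma M)\ge1/(2p)$.

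Let $\lambda$ be the largest eigenvalue of $\Sigma\hat X$, so that $\hat X^{-1}\succeq\Sigma/\lambda$. The optimality condition for (1) gives

$$\mathbf{tr}(CM)=\mathbf{tr}(\hat X^{-1}M)\ge\mathbf{tr}(\Sigma M)/\lambda.$$

Hence $\lambda\ge1/(16p^4\epsilon)\ge4$, and

$$\ell(\hat X)\ge\lambda-1-\log\lambda\ge\frac\lambda4\ge\frac{\sqrt\kappa}{210\,p^4}.\qquad\square$$

## 6 Conclusion

For a correctly specified Gaussian model with $D$ linear parameters in the inverse covariance, maximum likelihood has uniformly bounded error from $\sqrt{2D}$ samples and error $O(D/N)$ from order $\sqrt D\log D$ samples. Both statements hold at every condition number. Square grids show that the order $\sqrt D$ cannot be reduced by any estimator, although the maximum likelihood estimate exists there with four samples.

Several questions remain. We do not know whether the logarithm in (17) is necessary. The bounds (3) determine $n(E)$ up to a constant factor for planar patterns, but only up to a polynomial in general. Finally, our upper bounds count all parameters of the prescribed pattern. It would be useful to know whether a square-root law also holds in terms of the number of nonzero entries when their positions are unknown.
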